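# Almost Sure Convergence of the Returns in Cover's Portfolio Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $S_n$ be the random return of the $n$th portfolio produced by Cover's algorithm in a market of finitely or countably many stocks with finite expected log returns. The numbers $W_n=E\ln S_n$ increase. We ask how $S_n$ behaves on a single outcome of the market. The sequence $\ln S_n$ is shown to obey a maximal inequality like that of an orthogonal series, with the improvements $W_{n+1}-W_n$ as squared coefficients. Consequently $S_n$ converges almost surely to the optimal return $S^*$ if $\sum(\ln n)^2(W_{n+1}-W_n)<\infty$, and the Cesàro means of $|\ln(S_n/S^*)|$ tend to zero almost surely if $\sum(\ln\ln n)^2(W_{n+1}-W_n)<\infty$. When the returns are bounded above and away from zero and an optimal portfolio $b^*$ exists, $S_n$ converges almost surely from any start $b^0$ with $\sum b_i^*\ln\ln(3+b_i^*/b_i^0)<\infty$. None of these three weights can be replaced by one of smaller order. In particular, with countably many stocks the returns can diverge with probability one. For $m$ stocks and equal initial weights, the corresponding threshold for the initial shortfall in $W$ has order $(\ln\ln m)^{-2}$.

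## I. Introduction

A market is a nonnegative random vector $X=(X_1,X_2,\dots)$ with finitely or countably many components, $X_i$ being the capital returned by one unit placed in stock $i$. A portfolio is a probability vector $b$. We write

$$S(b)=\sum_i b_iX_i,\qquad W(b)=E\ln S(b),\qquad W^*=\sup_b W(b). \tag{1.1}$$

*The Algorithm:* Cover [1] starts from a portfolio $b^0>0$ and sets

$$b_i^{n+1}=b_i^n\,\alpha_i(b^n),\qquad \alpha_i(b)=E\,\frac{X_i}{S(b)}. \tag{1.2}$$

Put

$$S_n=S(b^n),\quad Z_n=\ln S_n,\quad W_n=EZ_n,\quad \Delta_n=W_{n+1}-W_n,\quad g_n=W^*-W_n .$$

We assume throughout that no $X_i$ vanishes almost surely, that $\sup_bE\ln^+S(b)<\infty$, and that $W_0>-\infty$. Every $b^n$ is then a positive portfolio, and $0<S_n<\infty$ almost surely. For finitely many stocks with $P(X=0)=0$, the last two assumptions can be met by dividing $X$ by $\max_iX_i$, which changes neither the iterates nor any ratio of returns. The market is called *bounded* if $X_i\le\rho X_l$ for all $i,l$ and some constant $\rho$. The letter $C$ denotes absolute constants.

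The first two theorems of [1] give $E\ln(S_{n+1}/S_n)\ge0$ and $E(S_{n+1}/S_n)\ge1$. These resemble submartingale inequalities, but all the $S_n$ are functions of one draw of $X$, and no filtration is present. An investor sees only that draw. How far can $S_0,S_1,\dots$ wander on it while $W_n$ barely moves? With infinitely many stocks, must the sequence converge at all?

Earlier work concerns averages over the market. The iteration is the EM algorithm for mixing weights [3], with $S_n$ the fitted density. The argument of Csiszár and Tusnády [4] gives $\sum_ng_n\le D(b^*\|b^0)$ for an optimal portfolio $b^*$; see [5]–[7] for the resulting $1/n$ rate and its extensions. Convergence of fitted densities in mean or in relative entropy, for infinite-dimensional models, is studied in [8], [9]. When $D(b^*\|b^0)<\infty$, summability of $g_n$ yields almost sure convergence at once. We know of no better pointwise criterion in the literature, and of no example of divergence. For the linear analogue, alternating conditional expectations, Rota [10] proved almost sure convergence in the class $L\log L$, and Ornstein [11] showed that integrability is not enough.

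*Example:* Take the market of [1], with cash and a stock that doubles or halves with equal probability. The portfolio $(\frac12+\epsilon,\frac12-\epsilon)$ returns $\frac32-\epsilon$ or $\frac34+\frac\epsilon2$, and each step shrinks $\epsilon$. Thus a step helps on one outcome and hurts on the other. These effects cancel to first order, leaving

$$g_n=\tfrac29\epsilon_n^2+O(\epsilon_n^4)=\tfrac12E\ln^2(S_n/S^*)+O(|\epsilon_n|^3),$$

where $S^*$ is the optimal return. The shortfall in $W$ acts as a squared distance.

We shall show that this analogy extends to the whole trajectory. An orthogonal series with coefficients $a_n$ converges almost everywhere if $\sum a_n^2\ln^2n<\infty$ (Rademacher [12], Menshov [13]). It is Cesàro summable almost everywhere if $\sum a_n^2(\ln\ln n)^2<\infty$ (Menshov and Kaczmarz; see [14]). Both weights are best possible. The same statements hold for $Z_n$, with $\Delta_n$ in place of $a_n^2$:

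$$\sum_n\ln^2(n+2)\,\Delta_n<\infty\ \Longrightarrow\ S_n\to S^*\quad\text{a.s.}, \tag{1.3}$$

$$\sum_n(\ln\ln(n+3))^2\,\Delta_n<\infty\ \Longrightarrow\ \frac1n\sum_{u<n}\Bigl|\ln\frac{S_u}{S^*}\Bigr|\to0\quad\text{a.s.} \tag{1.4}$$

Section II supplies the substitute for orthogonality, and Sections III and IV prove (1.3) and (1.4). Section V shows that both are sharp, even for bounded markets. Section VI returns to finitely many stocks.

## II. Dominance

Following Bell and Cover [2], we regard a return $S$ as dominating $S'$ when $E(S'/S)\le1$. We show that each iterate is dominated by the geometric mean of any run of iterates beginning with it. For $s\le t$, let

$$G_{s,t}=(S_sS_{s+1}\cdots S_t)^{1/(t-s+1)} .$$

*Theorem 1 (Dominance):* For every portfolio $c$,

$$E\,\frac{S(c)}{G_{s,t}}\le\Bigl(\sup_i\frac{c_i}{b_i^s}\Bigr)^{1/(t-s+1)}. \tag{2.1}$$

In particular, $E(S_s/G_{s,t})\le1$.

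*Proof:* Let $N=t-s+1$. By Hölder's inequality and (1.2),

$$E\,\frac{X_i}{G_{s,t}}\le\prod_{n=s}^t\alpha_i(b^n)^{1/N}=\Bigl(\frac{b_i^{t+1}}{b_i^s}\Bigr)^{1/N}.$$

Multiply by $c_i$ and sum. By concavity of $x^{1/N}$, the result is at most $(\sum_ic_ib_i^{t+1}/b_i^s)^{1/N}$. Since $\sum_ib_i^{t+1}=1$, this gives (2.1). □

*Remark:* Telescoping the logarithm of the gradient is the device used in [15], [16] to bound the error of the averaged iterate. The new point is to apply it from an arbitrary time $s$, with $b^s$ itself as the competitor.

Taking $t=s+1$ and $c=b^s$ gives $E\sqrt{S_s/S_{s+1}}\le1$. Hence, by induction, every $Z_n$ is integrable and $W_n$ is nondecreasing. Taking $s=0$ and applying Jensen's inequality then gives

$$W(c)-W_n\le\frac1{n+1}\ln\sup_i\frac{c_i}{b_i^0}. \tag{2.2}$$

To convert dominance into a distance, define

$$\phi(x)=x-1-\ln x,\qquad \psi(u)=e^{-|u|}-1+|u|,\qquad \|Y\|=\bigl(E\psi(Y)\bigr)^{1/2}.$$

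The function $\psi$ is even and convex, and

$$\tfrac13\min(u^2,|u|)\le\psi(u)\le\min(u^2,|u|),\qquad \psi(\ln x)\le\phi(x).$$

Moreover $\sqrt\psi$ is increasing and concave on $[0,\infty)$, because there $2\psi\psi''\le(\psi')^2$ reduces to $u\le\sinh u$. Thus $\sqrt\psi$ is subadditive, and Minkowski's inequality shows that $\|\cdot\|$ satisfies the triangle inequality. Convergence in $\|\cdot\|$ is equivalent to convergence in $L^1$.

For a sequence $Y_n$ and an interval $I$ of integers, let $\bar Y_I$ denote the mean of $Y_n$ over $I$.

*Corollary 1:* For $s\le t$,

$$\|Z_s-\bar Z_{[s,t]}\|^2\le W_t-W_s. \tag{2.3}$$

*Proof:* The left side is at most

$$E\phi(S_s/G_{s,t})=E(S_s/G_{s,t})-1+E\bar Z_{[s,t]}-W_s .$$

Now use Theorem 1 and $E\bar Z_{[s,t]}\le W_t$. □

## III. Preliminary Lemmas

We first identify the limit. With infinitely many stocks, an optimal portfolio need not exist.

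*Lemma 1:* We have $W_n\uparrow W^*$. There is a random variable $S^*=e^{Z^*}$ with

$$\|Z_n-Z^*\|^2\le2g_n, \tag{3.1}$$

and $S^*=S(b^*)$ for every optimal portfolio $b^*$.

*Proof:* Given a portfolio $c$ and $0<\epsilon<1$, place $(1-\epsilon)c_i$ on each stock $i\le k$ and distribute the remaining capital in proportion to $b^0$. The resulting portfolio has bounded ratio to $b^0$, and it returns at least $(1-\epsilon)\sum_{i\le k}c_iX_i+\epsilon S_0$. By (2.2) and monotone convergence as $k\to\infty$, we get $\lim W_n\ge W(c)+\ln(1-\epsilon)$. Hence $W_n\uparrow W^*$.

If $W(b)$ and $W(c)$ are finite and $Y=\ln(S(b)/S(c))$, then

$$W^*\ge W\Bigl(\frac{b+c}2\Bigr)=\frac{W(b)+W(c)}2+E\ln\cosh\frac Y2 .$$

Comparison of derivatives shows that $\psi(u)\le4\ln\cosh(u/2)$. Therefore

$$\|Y\|^2\le2(W^*-W(b))+2(W^*-W(c)).$$

So $Z_n$ is a Cauchy sequence in $L^1$, and its limit $Z^*$ has the stated properties. □

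The next lemma adapts the bisection argument of Rademacher and Menshov. We chain the means of intervals, since it is these that (2.3) controls.

*Lemma 2:* Let $Y_n$ be random variables and $v_n$ nondecreasing numbers such that $\|Y_s-\bar Y_{[s,t]}\|^2\le v_t-v_s$ for all $s\le t$. For $s<t$, put $J=\lceil\log_2(t-s+1)\rceil$. Then

$$\Bigl\|\max_{s\le n\le t}|Y_n-Y_s|\Bigr\|\le(2J+1)\sqrt{v_t-v_s}, \tag{3.2}$$

and, if $t-s+1=2^J$,

$$\Bigl\|2^{-J}\sum_{n=s}^t|Y_n-Y_s|\Bigr\|\le8\sqrt{v_t-v_s}. \tag{3.3}$$

Suppose also that $v_n\uparrow v_\infty<\infty$ and $\|Y_n-Y_\infty\|^2\le2(v_\infty-v_n)$ for some $Y_\infty$. Then

$$\Bigl\|\sup_n|Y_n-Y_\infty|\Bigr\|^2\le C\sum_n\ln^2(n+2)\,(v_{n+1}-v_n), \tag{3.4}$$

and $Y_n\to Y_\infty$ almost surely if the sum is finite.

*Proof:* Split $[s,t]$ repeatedly. An interval $I$ with at least two points is divided into a left part $I^-$ of size $\lfloor|I|/2\rfloor$ and a right part $I^+$. Put $d_I=|\bar Y_I-\bar Y_{I^-}|$. Since $|I^-|\le|I^+|$, we also have $|\bar Y_I-\bar Y_{I^+}|\le d_I$.

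The intervals $I=[a,a']$ and $I^-$ have the same left endpoint. Comparing both means with $Y_a$ gives $\|d_I\|^2\le4(v_{a'}-v_a)$. Let $\mathcal D_j$, $0\le j<J$, be the family of intervals divided at depth $j$. They are disjoint, so

$$\sum_{I\in\mathcal D_j}\|d_I\|^2\le4(v_t-v_s). \tag{3.5}$$

Following the intervals that contain $n$, we obtain

$$|Y_n-Y_s|\le|\bar Y_{[s,t]}-Y_s|+\sum_{j<J}\ \sum_{I\in\mathcal D_j:\,n\in I}d_I . \tag{3.6}$$

By (3.5), $\|\max_{I\in\mathcal D_j}d_I\|\le2\sqrt{v_t-v_s}$, which proves (3.2).

For (3.3), average (3.6) over $n$. Depth $j$ contributes $2^{-j}\sum_{I\in\mathcal D_j}d_I$. By (3.5) and convexity of $\psi$, this has $\|\cdot\|$ at most $2\cdot2^{-j/2}\sqrt{v_t-v_s}$. Finally, $1+2\sum_{j\ge0}2^{-j/2}<8$.

For the last assertion, let $n_k=2^k-1$ and $M_k=\max_{n_k\le n\le n_{k+1}}|Y_n-Y_\infty|$. By (3.2),

$$\|M_k\|^2\le2(2k+3)^2(v_{n_{k+1}}-v_{n_k})+4(v_\infty-v_{n_k}).$$

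Sum over $k\ge0$. The increment $v_{n+1}-v_n$ occurs once in the first term, with $2^k\le n+1$, and at most $1+\log_2(n+1)$ times in the second. Thus $E\sum_k\psi(M_k)$ is bounded by the right side of (3.4). This proves (3.4), and $M_k\to0$ almost surely when the bound is finite. □

## IV. Convergence of the Returns

*Theorem 2 (Maximal Inequality):* For $s\ge0$ and $N\ge1$,

$$E\,\psi\Bigl(\max_{s\le n\le s+N}\Bigl|\ln\frac{S_n}{S_s}\Bigr|\Bigr)\le\bigl(2\lceil\log_2(N+1)\rceil+1\bigr)^2\,(W_{s+N}-W_s). \tag{4.1}$$

*Proof:* By (2.3), we may apply (3.2) with $Y_n=Z_n$ and $v_n=W_n$. □

*Theorem 3 (Convergence):* We have

$$E\,\psi\Bigl(\sup_n\Bigl|\ln\frac{S_n}{S^*}\Bigr|\Bigr)\le C\sum_n\ln^2(n+2)\,\Delta_n . \tag{4.2}$$

If the sum is finite, then $S_n\to S^*$ almost surely.

*Proof:* Combine (2.3), (3.1), and (3.4). □

By summation by parts, the condition is equivalent to

$$\sum_{n\ge2}\frac{\ln n}{n}\,g_n<\infty. \tag{4.3}$$

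Thus a rate $g_n=O((\ln n)^{-2-\epsilon})$ suffices. The condition can also be checked from the starting portfolio.

*Corollary 2:* Suppose that the market is bounded and has an optimal portfolio $b^*$ with

$$L=\sum_ib_i^*\ln\ln(3+b_i^*/b_i^0)<\infty .$$

Then $S_n\to S^*$ almost surely.

*Proof:* Let $\beta_n$ be the $b^*$-mass of the stocks with $b_i^*/b_i^0>e^{\sqrt n}$. Each of them has $\ln\ln(3+b_i^*/b_i^0)>\frac12\ln n$. Hence

$$\beta_n\ln n\le2L,\qquad \sum_{n\ge1}\frac{\beta_n}n\le1+2L. \tag{4.4}$$

Take $n$ so large that $\beta_n\le\frac12$, and let $c$ be $b^*$ conditioned on the other stocks. We claim that $W^*-W(c)\le\rho^2\beta_n^2/2$. This is trivial if $\beta_n=0$. Otherwise write $b^*=(1-\beta_n)c+\beta_nc'$. The function $\lambda\mapsto W((1-\lambda)c+\lambda c')$ has an interior maximum at $\beta_n$ and second derivative at least $-\rho^2$, which proves the claim. By (2.2),

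$$g_n\le\frac{\rho^2\beta_n^2}2+\frac{\sqrt n+\ln2}{n+1}.$$

Now (4.4) gives (4.3). □

For instance, if $b_i^0=2^{-i}$, it is enough that $\sum b_i^*\ln i<\infty$. Finite relative entropy would require, roughly, $\sum ib_i^*<\infty$.

*Theorem 4 (Averages):* If $\sum_n(\ln\ln(n+3))^2\Delta_n<\infty$, then

$$\frac1n\sum_{u<n}\Bigl|\ln\frac{S_u}{S^*}\Bigr|\to0\quad\text{almost surely.}$$

If the market is also bounded, the return $\frac1n\sum_{u<n}S_u$ of the averaged portfolio converges to $S^*$ almost surely.

*Proof:* For $s<t$, let $A$ and $B$ be the means of $Z_n$ over the two equally long intervals $[s,t-1]$ and $[t,2t-s-1]$. Then

$$Z_s-Z_t=2\Bigl(Z_s-\frac{A+B}2\Bigr)-(Z_s-A)-(Z_t-B).$$

Applying (2.3) to each bracket gives

$$\|Z_s-Z_t\|^2\le16(W_{2t}-W_s). \tag{4.5}$$

Set $Y_k=Z_{2^k}$ and $v_k=16(W_{2^k}+W_{2^{k+1}})$. By (4.5), $\|Y_k-Y_l\|^2\le v_l-v_k$ for $k<l$. Convexity of $\psi$ and (3.1) then give the hypotheses of Lemma 2, with $Y_\infty=Z^*$. Our assumption makes $\sum\ln^2(k+2)(v_{k+1}-v_k)$ finite. Hence $Z_{2^k}\to Z^*$ almost surely.

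Next put $V_k=2^{-k}\sum_{2^k\le u<2^{k+1}}|Z_u-Z_{2^k}|$. By (3.3) applied to $Z_n$,

$$\sum_k\|V_k\|^2\le64(W^*-W_0).$$

So $V_k\to0$ almost surely. The means of $|Z_u-Z^*|$ over dyadic blocks therefore tend to zero, and so do the Cesàro means. In a bounded market, $|S_u/S^*-1|\le\rho|Z_u-Z^*|$, which gives the last assertion. □

## V. Markets with Divergent Returns

The construction has two parts. We first show that the algorithm can be steered, on a prescribed timetable, through any sequence of stocks each of which dominates its predecessors. We then find such a sequence that oscillates on every outcome.

Small initial weights are known to produce visits to successive saddle points in related flows [17]. For sharpness we need quantitative control of the visiting times, and we obtain it from a fixed point.

Call stock $k\ge2$ a *leader* if $E(X_l/X_k)\le1$ for all $l<k$.

*Lemma 3 (Steering):* Let a finite or countable market have all its returns in $[0.4,1.6]$, and let $T_1<T_2<\cdots$ be positive integers. There is a start with $b_k^0\ge2^{-k}4^{-T_k}$ for all $k$ such that, for every leader $k$,

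$$E\ln X_k-W_n\le\frac k{n-T_k},\qquad n>T_k, \tag{5.1}$$

$$E\,\phi\Bigl(\frac{S_n}{X_k}\Bigr)\le4\cdot2^{-k}+\frac k{n-T_k},\qquad T_k<n\le T_{k+1}. \tag{5.2}$$

*Proof:* Consider the starts with $2^{-k}4^{-T_k}\le b_k^0\le2^{-k}$ for $k\ge2$, the remaining capital (at least $\frac12$) being placed in stock 1. They form a compact convex subset of $\ell^1$, on which coordinatewise convergence and norm convergence agree. Map such a start to the one whose $k$th weight, for $k\ge2$, is

$$2^{-k}\Big/\max_{0\le n\le T_k}\ \prod_{u<n}\alpha_k(b^u).$$

Since $\alpha_k\le4$, the denominator lies in $[1,4^{T_k}]$, so the set is mapped into itself. Also $|\alpha_k(b)-\alpha_k(c)|\le16\sum_i|b_i-c_i|$, so each iterate, and hence the map, is continuous. Schauder's theorem provides a fixed point. For this start,

$$\max_{0\le n\le T_k}b_k^n=2^{-k},\qquad k\ge2. \tag{5.3}$$

Choose $n_0\le T_k$ with $b_k^{n_0}=2^{-k}$. For $n>T_k$, Jensen's inequality and the monotonicity of $W_n$ give

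$$k\ln2\ge\ln\frac{b_k^n}{b_k^{n_0}}=\sum_{u=n_0}^{n-1}\ln\alpha_k(b^u)\ge(n-n_0)(E\ln X_k-W_n).$$

This proves (5.1). If $n\le T_{k+1}$, then by (5.3) the stocks after $k$ have total weight at most $2^{-k}$. Since $k$ is a leader, $E(S_n/X_k)\le1+4\cdot2^{-k}$. Adding this to (5.1) proves (5.2). □

The next lemma uses a travelling logarithmic peak, the idea behind Menshov's example [13]. An independent fair coin converts the small mean square increments of the peak into dominance.

*Lemma 4:* Let $K$ be so large that $\gamma=(\sum_{q\le K}1/q)^{-1}\le\frac1{20}$. Let $\sigma=\pm\frac12$ with equal probability, and let $\omega$ be independent of $\sigma$ and uniform on the circle $\mathbb R/\mathbb Z$. There are functions $F_0=1-\gamma\sigma,F_1,\dots,F_K$ of $(\sigma,\omega)$, with values in $[0.9,1.1]$, such that

1) $EF_r=1$ and $E\ln F_r\ge-\gamma^2$ for all $r$;
2) $E(F_l/F_r)\le1$ for $l<r$;
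3) $F_r\ge(1-C\gamma)e^{1/20}$ whenever $r\ge1$ and $\omega$ is within $1/(2K)$ of $r/K$.

*Proof:* Let

$$z(x)=\gamma\sum_{q=1}^K\frac{\cos2\pi qx}q .$$

Then $|z|\le1$, $\int z=0$, and $\int z^2\le\gamma^2$. For $0\le h\le1$,

$$\int_0^1(z(x+h)-z(x))^2dx\le\gamma^2\sum_{q=1}^\infty\frac{2\sin^2\pi qh}{q^2}=\pi^2\gamma^2h(1-h)\le10\gamma^2h. \tag{5.4}$$

For $|x|\le1/(2K)$, the inequality $1-\cos u\le u^2/2$ gives $z(x)\ge1-5\gamma$. Since $e^u\le1+u+u^2$ for $|u|\le1$, both $\mu=\int e^{z/20}$ and $\int e^{-z/20}$ lie in $[1,1+\gamma^2/400]$. For $1\le r\le K$, define

$$F_r=(1-\lambda_r\gamma\sigma)\,\frac{e^{z(\omega-r/K)/20}}\mu,\qquad \lambda_r=\frac34-\frac r{4K}.$$

The range of $F_r$ and properties 1) and 3) follow directly.

For 2), note that if $\frac12\le\lambda<\lambda'\le1$, then

$$E\,\frac{1-\lambda'\gamma\sigma}{1-\lambda\gamma\sigma}=\frac{1-\lambda\lambda'\gamma^2/4}{1-\lambda^2\gamma^2/4}\le1-\frac{(\lambda'-\lambda)\gamma^2}8 .$$

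For $1\le l<r$ and $h=(r-l)/K$, independence and (5.4) give

$$E(F_l/F_r)\le(1-h\gamma^2/32)(1+h\gamma^2/40)\le1 .$$

For $l=0$ we have $1-\lambda_r\ge\frac14$, and so

$$E(F_0/F_r)\le(1-\gamma^2/32)(1+\gamma^2/400)^2\le1 .$$

This proves the lemma. □

*Theorem 5 (Divergence):* Let $w$ and $\Phi$ be nonnegative nondecreasing functions. In each of the following cases there is a market of countably many stocks with returns in $[0.4,1.6]$, an optimal portfolio $b^*$ with $S^*=1$, and a start $b^0>0$, such that $\sum_nw(n)\Delta_n<\infty$ and the stated conclusions hold.

a) If $w(n)=o(\ln^2n)$ and $\Phi(x)=o(\ln\ln x)$, then $g_n=O((\ln n)^{-2})$ and $\sum_ib_i^*\Phi(b_i^*/b_i^0)<\infty$, but

$$\liminf_nS_n\le1<1.05<\limsup_nS_n\quad\text{almost surely.}$$

b) If $w(n)=o((\ln\ln n)^2)$, then $g_n=O((\ln\ln n)^{-2})$, but $\frac1n\sum_{u<n}S_u$ diverges almost surely.

*Proof:* Take $T_k=k^4$ in case a) and $T_k=4^k$ in case b). In both cases

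$$\frac k{T_{k+1}-T_k}\le\frac1{k^2},\qquad \tilde w(k):=w(T_{k+1})=o(\ln^2k). \tag{5.5}$$

Choose $K_1,K_2,\dots$, with corresponding numbers $\gamma_j\le1/\ln K_j$ from Lemma 4, growing so fast that

$$\gamma_1\le\tfrac1{20},\qquad \gamma_{j+1}\le\tfrac12\gamma_j,\qquad K_{j+1}\ge4K_j,\qquad \gamma_j^2\,\tilde w(3K_j)\le2^{-j}.$$

In case a), require also that $\gamma_j\Phi(8^{(2K_j)^4})\le2^{-j}$.

*Part 1: The market.* Take independent pairs $(\sigma_j,\omega_j)$, and let $F_{j,r}$ be the variables of Lemma 4 for $K=K_j$. Define

$$P_j=\prod_{l\ge j}F_{l,0},\qquad X_{j,r}=F_{j,r}P_{j+1},\qquad U_j=\bigl(1+(1-\gamma_j)\sigma_j\bigr)P_{j+1},$$

and $U_0=P_1$. List the stocks as $U_0$, followed by the blocks

$$X_{j,1},\dots,X_{j,K_j},U_j,\qquad j=1,2,\dots .$$

Every stock in block $j$ has index at most $2K_j$ in this list. Since $\sum\gamma_j\le\frac1{10}$, all returns lie in $[0.4,1.6]$. All have mean 1, so $W^*\le0$.

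Direct calculation gives $(1-\gamma_j)P_j+\gamma_jU_j=P_{j+1}$, and $P_j\to1$ uniformly. Therefore the portfolio $b^*$ that places $\gamma_j\prod_{l>j}(1-\gamma_l)$ on $U_j$, with $\gamma_0=1$, returns exactly 1. It is optimal, and $W^*=0$.

Each $X_{j,r}$ is a leader. Within its own block this is Lemma 4. Any stock before the block has the form $AP_j$, where $A$ has mean 1 and is independent of $(\sigma_j,\omega_j)$. Its ratio to $X_{j,r}$ therefore has expectation $E(F_{j,0}/F_{j,r})\le1$. We also have

$$-E\ln X_{j,r}\le\sum_{l\ge j}\gamma_l^2\le2\gamma_j^2. \tag{5.6}$$

Choose $b^0$ by Lemma 3.

*Part 2: The summability conditions.* Put $h_k=g_{T_k}$. For $k\ge4$, one of the stocks $k-1$, $k-2$ is some $X_{j,r}$, and then $k\le3K_j$. By (5.1), (5.5), and (5.6),

$$h_k\le\frac4{k^2}+2\sum_{j:\,3K_j\ge k}\gamma_j^2 .$$

Hence $h_k=O((\ln k)^{-2})$, which gives the stated rates for $g_n$. Moreover,

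$$\sum_{n\ge T_4}w(n)\Delta_n\le\sum_{k\ge4}\tilde w(k)(h_k-h_{k+1})\le\tilde w(4)h_4+4\sum_{k\ge5}\frac{\tilde w(k)-\tilde w(k-1)}{k^2}+2\sum_j\gamma_j^2\,\tilde w(3K_j),$$

which is finite. In case a), the stock $U_j$, $j\ge1$, has optimal weight at most $\gamma_j$ and initial weight at least $8^{-(2K_j)^4}$. So $\sum b_i^*\Phi(b_i^*/b_i^0)<\infty$.

*Part 3: Divergence.* For a leader $k$, let $A_k$ be the mean of $S_n$ over the integers $n$ with $(T_k+T_{k+1})/2\le n\le T_{k+1}$. By (5.2), (5.5), and convexity of $\phi$,

$$E\,\phi(A_k/X_k)\le7/k^2. \tag{5.7}$$

These bounds are summable, so $A_k/X_k\to1$ almost surely along the leaders. Every $\omega_j$ is within $1/(2K_j)$ of some $r/K_j$. By Lemma 4, every block thus contains a leader whose return is at least $(1-C\gamma_j)e^{1/20}$. It follows that, along the leaders,

$$\limsup_kA_k\ge e^{1/20}>1.05\quad\text{almost surely.} \tag{5.8}$$

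Hence $\limsup S_n>1.05$. On the other hand, $S_n\to1$ in probability by Lemma 1, so $\liminf S_n\le1$ almost surely. This proves a).

The Cesàro means of $S_n$ tend to 1 in $L^1$, so their limit equals 1 almost everywhere that it exists. In case b), $A_k$ is the mean over $[2.5\cdot4^k,\,4\cdot4^k]$. Convergence of the Cesàro means to 1 would force $A_k\to1$, contrary to (5.8). This proves b). □

## VI. Finitely Many Stocks

With $m$ stocks the returns converge. The question is then whether a nearly optimal start keeps all later returns near $S^*$ on most outcomes.

*Theorem 6 (Equal Weights):* Let there be $m\ge2$ stocks, let $b^0$ be uniform, and let $g=W^*-W_0>0$. Then

$$E\,\psi\Bigl(\sup_n\Bigl|\ln\frac{S_n}{S^*}\Bigr|\Bigr)\le Cg\,\ln^2\Bigl(2+\frac{\ln m}g\Bigr). \tag{6.1}$$

Thus $\sup_n|\ln(S_n/S^*)|\to0$ in probability along any sequence of markets with $m\to\infty$ and $g=o((\ln\ln m)^{-2})$.

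Conversely, for every large $m$ there is a market of $m$ stocks with returns in $[0.9,1.1]$ and $g\le25(\ln\ln m)^{-2}$, such that

$$P\Bigl(\sup_nS_n\ge1.05\,S^*\Bigr)\to1,\qquad m\to\infty. \tag{6.2}$$

*Proof:* By (2.2), $g_n\le\min(g,(\ln m)/(n+1))$. With $N=\lceil(\ln m)/g\rceil$, summation by parts gives

$$\sum_n\ln^2(n+2)\Delta_n\le g\ln^2(N+1)+\sum_{n\ge N}\frac{2\ln(n+2)\ln m}{(n+1)^2}\le Cg\ln^2(N+1).$$

Theorem 3 now yields (6.1).

For the converse, let $K=\lfloor(\ln m)^{1/5}\rfloor$ and $N=(K+1)^4$. Take the stocks $F_1,\dots,F_K$ of Lemma 4, followed by cash. Then $S^*=1$. By concavity, every portfolio has shortfall at most $\gamma^2\le25(\ln\ln m)^{-2}$.

Apply Lemma 3 with $T_k=k^4$. The stocks $2,\dots,K$ are leaders, so by (5.2),

$$\sum_{\sqrt K\le k\le K}E\,\phi\bigl(S_{T_{k+1}}/F_k\bigr)\to0 .$$

With probability tending to one, $\omega$ is within $1/(2K)$ of some $k/K$ with $k\ge\sqrt K$. By Lemma 4, we conclude that $\max_{n\le N}S_n\ge1.051$ with probability tending to one.

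It remains to make the start uniform. All initial weights are at least $8^{-N}$. Round them to multiples of $1/m$ that sum to one, changing each by at most $1/m$. Their logarithms change by at most $2\cdot8^N/m$. By (1.2), a uniform error in the logarithms of the weights at most doubles in each step. Up to time $N$ the error is therefore at most $2\cdot16^N/m$, which tends to zero because $N=O((\ln m)^{4/5})$.

Finally, list each stock $mb_k^0$ times, using the rounded weights. The uniform start on this list of $m$ stocks produces the same returns as the rounded start. This proves (6.2). □

*Remark:* In this market $W_N-W_0\le\gamma^2\le16/\ln^2N$. Also $S_0\to1$ in probability by (3.1), so the left side of (4.1), with $s=0$, stays bounded away from zero. The factor of order $\ln^2N$ in Theorem 2 is therefore needed even for finitely many stocks and equal initial weights.

## Conclusion

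Each return produced by Cover's algorithm is dominated by the geometric mean of any run of returns beginning with it. This property gives $\ln S_n$ the almost sure convergence criteria of an orthogonal series. The weights $(\ln n)^2$ for the iterates and $(\ln\ln n)^2$ for their averages are exact in order. For bounded markets with an optimal portfolio, the exact integrability class for $b^*/b^0$ is $L\log\log L$, in place of the class $L\log L$ that finite relative entropy requires. We have not determined the corresponding class for unbounded markets.
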